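# On the smoothness of equality constraints in Gâteaux differentiable multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems with $p$ continuous, Gâteaux differentiable objectives on a set of dimension $d\ge p$ defined by equality constraints with independent gradients. We ask which constraints guarantee Kuhn-Tucker multipliers for all such objectives. If the constraints are of class $C^{d+2-p}$ and give this guarantee at a dense set of points, then the feasible set is algebraic near every point of an open dense subset. When $d$ is large enough in terms of $p$, the exponent is exact: there are constraints of class $C^{d+1-p,\alpha}$ for all $\alpha<1$ which give the guarantee at every feasible point and are nowhere algebraic. They even form a residual subset of an open set of constraints. Both results apply to positive multipliers under the Cottle qualification, with the active inequality constraints counted among the $p$ functions.

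**Keywords.** Multiobjective optimization, constraint qualification, positive multipliers, Gâteaux differentiable functions, osculating lines, Baire category.

**Mathematics Subject Classification.** 90C29, 90C46, 53A20.

## 1. Introduction

A constraint qualification guarantees multipliers for a whole class of objectives, so its content depends on the differentiability of that class. For inequality constraints, derivatives along straight lines are enough. Equality constraints force one to move along curves, and the usual multiplier rules then ask for more.

Maeda [13] obtains positive multipliers for all the objectives of a differentiable problem with inequality constraints. Preda and Chitescu [14] take up the same question for directionally differentiable functions.

Giorgi, Jiménez and Novo [7] add equality constraints, and their results fall into two groups. When equalities are present, the objectives are Hadamard differentiable (Ths. 4.1–4.3 and Prop. 4.2). When the objectives are only Dini differentiable, there are no equalities (Ths. 4.4–4.6). Their Remark 3.1, on the failure of the global Cottle qualification at a Pareto minimum, is divided in the same way.

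Scalar programming shows the same division. Blot [3], improving on Halkin [8], needs Gâteaux derivatives for problems with inequalities, but Fréchet derivatives when there are equalities. Bachir and Lyu [1] use Dini derivatives and assume Lipschitz continuity in the presence of equalities.

Here we consider the remaining case, and ask which equality constraints guarantee multipliers for all continuous Gâteaux differentiable objectives. Let $d$ be the dimension of the feasible set and let $p\le d$ be the number of objectives. The answer depends on the smoothness of the constraints.

- For constraints of class $C^{d+2-p}$, validity of the multiplier rule on a dense set forces the feasible set to be locally algebraic on an open dense set (Th. 3.1).
- For $d$ large in terms of $p$, this fails just below that class. In a nonempty open set of constraints that are $C^{d+1-p,\alpha}$ for all $\alpha<1$, the typical constraint is nowhere algebraic and satisfies the rule at every point (Th. 4.1).

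In high dimension, therefore, each additional objective lowers the critical smoothness by exactly one. For every $d\geq3$ we also obtain a criterion for typical graphs with two derivatives. At each point where the Hessian is nonsingular, the rule holds if and only if the Hessian has at least $p$ eigenvalues of each sign (Th. 4.2).

The closest earlier work is geometric. Extending the theorem of Monge, Salmon and Cayley, Landsberg [11] shows that a $C^\infty$ submanifold of dimension $d$ with a line osculating to order $d+1$ at each point contains lines. In [12] he shows, in the analytic setting, that larger families of lines need a lower order of contact. Our Lemma 3.1 is a version of these results with finitely many derivatives. Jennings [10] gives an algebraization theorem for analytic hypersurfaces in terms of their osculating lines.

The Fourier argument of Lemma 3.2 follows Hurder and Katok [9]. The passage from smooth families of lines to algebraicity is a standard count of jets, for which we claim no novelty, and the category method goes back to Banach [2]. Our contribution is the exponent $d+2-p$ and the constructions which show that it is exact.

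Section 2 fixes the notation and relates the multiplier rule to two cones of directions. Section 3 treats constraints of class $C^{d+2-p}$. Section 4 proves the optimality conditions for less smooth constraints.

## 2. Notations and preliminaries

Inequalities between vectors are understood componentwise, and $e_1,e_2,\dots$ are the coordinate vectors. A cone is a set invariant under multiplication by positive numbers. A point $x_0\in S$ is a local Pareto minimum of $f$ on $S$ if no $x\in S$ near $x_0$ satisfies $f(x)\le f(x_0)$ and $f(x)\ne f(x_0)$.

A function $f$ is called *admissible at* $x_0$ if it is continuous near $x_0$ and Gâteaux differentiable at $x_0$. The second requirement means that the Dini derivative $\lim_{t\to0^+}(f(x_0+tv)-f(x_0))/t$ exists for all $v$ and is linear in $v$. It is denoted by $\nabla f(x_0)v$.

Throughout, $h$ is a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^r$, and $\nabla h_1,\dots,\nabla h_r$ are linearly independent at every point of $H=\{x:h(x)=0\}$. We put $d=n-r$ and assume $1\le p\le d$.

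**Definition 2.1.** Let $x_0\in H$.

(a) The rule $(\mathrm{KT}_p)$ holds at $x_0$ if, for every admissible $f$ with values in $\mathbb R^p$ that has a local Pareto minimum on $H$ at $x_0$, there exist $\lambda\ge0$, $\lambda\neq0$, and $\nu\in\mathbb R^r$ such that
$$\sum_{i=1}^p\lambda_i\nabla f_i(x_0)+\sum_{l=1}^r\nu_l\nabla h_l(x_0)=0 .$$

(b) $H$ is *algebraic near* $x_0$ if some neighborhood of $x_0$ in $H$ is contained in a real algebraic set of dimension $d$.

By Motzkin's alternative theorem, the multipliers in (a) exist if and only if no $v\in\operatorname{Ker}\nabla h(x_0)$ satisfies $\nabla f(x_0)v<0$.

The rule also covers inequality constraints and positive multipliers. Consider the problem
$$\operatorname{Min}\{f(x): g(x)\le0,\ h(x)=0\},\qquad g(x_0)=0. \tag{1}$$
As in [7], the *global Cottle qualification* asks for $v\in\operatorname{Ker}\nabla h(x_0)$ with $\nabla f(x_0)v<0$ and $\nabla g(x_0)v<0$. The *Cottle qualification* asks, for each $i$, for a solution of the same system with the inequality for $f_i$ deleted.

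**Proposition 2.1.** Let $p=p_1+m$ with $p_1\ge1$ and $m\geq0$. Consider all problems (1) in which $f$ has $p_1$ components, $g$ has $m$ components, both are admissible at $x_0$, and $x_0$ is a local Pareto minimum. The following statements are equivalent.

(a) $(\mathrm{KT}_p)$ holds at $x_0$.

(b) None of these problems satisfies the global Cottle qualification.

(c) For each of these problems that satisfies the Cottle qualification, there exist $\lambda>0$, $\mu\ge0$ and $\nu$ such that
$$\sum_i\lambda_i\nabla f_i(x_0)+\sum_j\mu_j\nabla g_j(x_0)+\sum_l\nu_l\nabla h_l(x_0)=0. \tag{2}$$

*Proof.* (a) ⇒ (b). No $x\in H$ near $x_0$ satisfies $(f,g)(x)<(f,g)(x_0)$. Adding $|x-x_0|^2$ to each component of $(f,g)$ therefore gives a function with the same derivative and a local Pareto minimum on $H$. Its multipliers exclude the global Cottle qualification.

(b) ⇒ (c). Motzkin's theorem gives (2) with $(\lambda,\mu)\ge0$ and $(\lambda,\mu)\ne0$. If $\lambda_i=0$, evaluating (2) at the $i$th vector of the Cottle qualification gives a contradiction.

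(c) ⇒ (a). Let $x_0$ be a local Pareto minimum on $H$ of an admissible function with $p$ components. Write it as $(f,g)$, and subtract constants so that $g(x_0)=0$. Then $x_0$ is a local Pareto minimum of (1). If there were no multipliers, the global Cottle qualification would hold. It implies the Cottle qualification, so (c) would provide multipliers. □

Near any of its points, after a permutation of coordinates, $H$ is the graph $\{(u,z):z=\varphi(u)\}$ of a map $\varphi$ from an open subset of $\mathbb R^d$ to $\mathbb R^r$. This map is as smooth as $h$. We write
$$\varphi_j(u,v)=D^j\varphi(u)[v^j],$$
where $v^j$ stands for $j$ copies of $v$.

Let $\mathcal J_k$ be the space of tuples $q=(q_2,\dots,q_k)$, where $q_j:\mathbb R^d\to\mathbb R^r$ is a homogeneous polynomial map of degree $j$. Let $O(q)$ be the set of common zeros of the $q_j$. If $\varphi$ is of class $C^k$, we put $J_k\varphi(u)=(\varphi_2(u,\cdot),\dots,\varphi_k(u,\cdot))$.

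**Definition 2.2.**

(a) The *osculating cone* of order $k$ at $u$ is $O_k(u)=O(J_k\varphi(u))$.

(b) The *radial cone* $R(u)$ is the set of $v\in\mathbb R^d$ such that $\varphi(u+tv)=\varphi(u)+tD\varphi(u)v$ for arbitrarily small $t>0$.

(c) A cone $W\subset\mathbb R^d$ is *$p$-dense* if $F(W)$ is dense in $\mathbb R^p$ for every surjective linear map $F:\mathbb R^d\to\mathbb R^p$.

**Lemma 2.1.**

(a) A $p$-dense cone meets every nonempty set $\{v:Fv<0\}$ with $F:\mathbb R^d\to\mathbb R^p$ linear. A cone that is not $p$-dense misses such a set for some surjective $F$.

(b) Let $Q\ne0$ be a quadratic form with $a$ positive and $b$ negative eigenvalues. Then $\{Q=0\}$ is $p$-dense if and only if $p\le\min\{a,b\}$.

*Proof.* (a) Choose a surjective $G:\mathbb R^d\to\mathbb R^p$ with $\operatorname{Ker}G\subset\operatorname{Ker}F$. Then $\{F<0\}$ is the preimage under $G$ of a nonempty open set, which proves the first assertion. Conversely, if $G(W)$ is not dense, it misses a nonempty open cone. That cone contains $\{y:Ay<0\}$ for some invertible $A$, and we take $F=AG$.

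(b) Suppose that $\{Q=0\}$ is not $p$-dense. By (a), $Q$ has a constant sign, say positive, on a convex set $\{F<0\}$ with $F$ surjective. Take $w$ in this set. Since $Q$ is even and continuous, $Q\ge0$ on $\operatorname{Ker}F+\mathbb Rw$. This space has dimension $d-p+1$, so $b<p$.

Conversely, suppose that $b\le a$ and $b<p$. In suitable coordinates $Q=|y|^2-|z|^2$, with $y\in\mathbb R^a$, $z\in\mathbb R^b$ and $a\ge1$. Take a surjective $F$ having $y_1,z_1,\dots,z_b$ among its components. Since $|y_1|\le|z|$ on $\{Q=0\}$, the image of this cone is not dense. □

**Proposition 2.2.** Let $x_0=(u_0,\varphi(u_0))$.

(a) If $R(u_0)$ is $p$-dense, then $(\mathrm{KT}_p)$ holds at $x_0$.

(b) If $\varphi$ is of class $C^l$, $l\ge2$, and $(\mathrm{KT}_p)$ holds at $x_0$, then $O_l(u_0)$ is $p$-dense.

*Proof.* After an affine change of coordinates, $x_0=0$ and $D\varphi(0)=0$. Thus $\operatorname{Ker}\nabla h(0)=\mathbb R^d\times\{0\}$.

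(a) If an admissible $f$ has no multipliers, the set $\{v:\nabla f(0)(v,0)<0\}$ is nonempty. It therefore contains some $v\in R(0)$. For suitable arbitrarily small $t>0$ we have $(tv,0)\in H$ and $f(tv,0)<f(0)$. Hence $0$ is not a local Pareto minimum.

(b) Suppose that $O_l(0)$ misses $\{F<0\}$, with $F$ surjective. For $u\neq0$ define
$$\theta(u,z)=\max\{0,-\max_iF_iu\}\cdot\max\Big\{0,\,1-\frac{|z-\varphi(u)|}{|u|^{l+1}}\Big\},$$
and put $\theta(0,z)=0$. This function is continuous near $0$.

For every $(v,w)$ we have $\theta(tv,tw)=0$ for small $t>0$. Indeed, if $Fv<0$ fails, the first factor vanishes. If $Fv<0$, then $v\notin O_l(0)$. Hence $|tw-\varphi(tv)|\ge ct^l$ for some $c>0$ and all small $t$, and the second factor vanishes.

Thus the function with components $f_i(u,z)=F_iu+\theta(u,z)+|u|^2$ is admissible, and $\nabla f(0)(v,w)=Fv$. On $H$ we have $\max_if_i\ge|u|^2$, so $0$ is a local Pareto minimum. There are no multipliers, because $\{F<0\}\ne\emptyset$. □

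**Remark 2.1.** If $2p\le d$, the quadric $z=\sum_{i=1}^pu_iu_{p+i}$ satisfies $(\mathrm{KT}_p)$ everywhere, since for it $R(u)=O_2(u)$. If $2p>d$, $h$ is of class $C^2$ and $(\mathrm{KT}_p)$ holds on a dense set, then $H$ is locally affine. Indeed, Lemma 2.1(b) and Proposition 2.2(b) force the Hessian of each component of $\varphi$ to vanish on a dense set.

We shall use the following facts about semialgebraic sets.

**(S1)** Linear images of semialgebraic sets are semialgebraic and have no larger dimension. A dense semialgebraic set has interior points. If all the fibers of a semialgebraic set over $\mathbb R^N$ have dimension at most $s$, the set has dimension at most $N+s$. See [4].

**(S2)** (Analytic cell decomposition; see [6], Sect. 8.) Let $A\subset\mathbb R^N\times\mathbb R^d$ be semialgebraic. Then $\mathbb R^N$ has a finite partition into analytic submanifolds $\Gamma$ such that $A\cap(\Gamma\times\mathbb R^d)$ is a finite union of sets
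$$\{(q,\gamma(q,s)):q\in\Gamma,\ s\in(0,1)^l\},\qquad l\ge0,$$
where $\gamma$ is analytic and every $\gamma(q,\cdot)$ is an immersion.

## 3. Constraints of class $C^{d+2-p}$

In this section $k=d+1-p$, and $\varphi$ is of class $C^{k+1}$ on an open set $U\subset\mathbb R^d$. A $C^1$ vector field $v$ is called a *ruling at* $u_0$ if
$$\varphi(u+tv(u))=\varphi(u)+tD\varphi(u)v(u)\quad\text{for all }(u,t)\text{ near }(u_0,0).$$
Three lemmas precede the theorem. The first produces rulings from families of osculating directions.

**Lemma 3.1.** Let $v:U\times(0,1)^{\kappa-1}\to\mathbb R^d$ be of class $C^1$, with $v(u,s)\in O_k(u)$ for all $(u,s)$. Suppose that the vectors $w_1=v$ and $w_a=\partial v/\partial s_{a-1}$, $2\le a\le\kappa$, are everywhere linearly independent.

(a) If $\kappa>p$, then $v(u,s)\in O_{k+1}(u)$ for all $(u,s)$.

(b) If $\kappa\ge p$ and $v(u,s)\in O_{k+1}(u)$ for all $(u,s)$, then each field $v(\cdot,s)$ is a ruling at every point of $U$.

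*Proof.* We may treat each component of $\varphi$ separately, so let $r=1$. Define the following vectors of $\mathbb R^{d+1}$:
$$W_a=(w_a,D\varphi(u)w_a),\qquad \Phi(u,s,t)=(u,\varphi(u))+tW_1,\qquad Y_i(t)=\frac{\partial\Phi}{\partial u_i}.$$
Each $Y_i$ is affine in $t$. Fix $(u,s)$ and consider the linear functional $\pi_t(\xi,\zeta)=D\varphi(u+tv)\xi-\zeta$.

Since $D\varphi$ is of class $C^k$, Taylor's formula gives
$$\pi_t(Y_i(t))=\sum_{j=2}^k\frac{t^j}{j!}\,\frac{\partial}{\partial u_i}\big[\varphi_j(u,v(u,s))\big]+o(t^k)=o(t^k). \tag{3}$$
The identities $\varphi_j(u,v(u,s))=0$ and their derivatives in $s$ give $D^j\varphi(u)[v^{j-1},w_a]=0$ for $2\le j\le k$. Hence
$$\pi_t(W_a)=\frac{t^k}{k!}D^{k+1}\varphi(u)[v^k,w_a]+o(t^k). \tag{4}$$

Choose linear coordinates in which $w_a=e_a$ at the fixed point $(u,s)$. Then $Y_a(0)=W_a$ for $a\le\kappa$. For such $a$, put
$$P_a(t)=\det\big(W_1,\dots,W_\kappa,\ Y_{\kappa+1}(t),\dots,Y_d(t),\ Y_a(t)-W_a\big).$$
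This is a polynomial of degree at most $d+1-\kappa$.

A row operation replaces the last row by the values of $-\pi_t$ on the columns. These values are $O(t^k)$. In the expansion along that row, the last cofactor is $1+O(t)$ and the others are $O(t)$. By (3) and (4),
$$P_a(t)=\frac{t^k}{k!}D^{k+1}\varphi(u)[v^k,w_a]+o(t^k). \tag{5}$$

(a) Here $\deg P_1<k$, so (5) gives $\varphi_{k+1}(u,v)=0$.

(b) Here $\deg P_a\le k$. The coefficient in (5) vanishes, by the identity $\varphi_{k+1}(u,v(u,s))=0$ and its derivatives in $s$. Thus $P_a\equiv0$ for all $a\le\kappa$.

For small $t$ the first $d$ columns of $P_a$ are independent, so their span contains $Y_1(t),\dots,Y_d(t)$ and $W_1$. Consequently the polynomial $\det(Y_1(t),\dots,Y_d(t),W_1)$ vanishes identically. It is the Jacobian determinant of $(u,t)\mapsto\Phi(u,s,t)$, and the point $(u,s)$ was arbitrary.

Now fix $s$. Near $(u_0,0)$ we can use $y=u+tv(u,s)$ and $t$ as $C^1$ coordinates. In them $\Phi=(y,\zeta(y,t))$, and the vanishing of the Jacobian says that $\partial\zeta/\partial t=0$. Hence $\zeta(y,t)=\zeta(y,0)=\varphi(y)$, which is the assertion. □

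**Lemma 3.2.** If $v_1,\dots,v_d$ are rulings at $u_0$ and are linearly independent at $u_0$, then $\varphi$ is of class $C^\infty$ near $u_0$.

*Proof.* There are $c>0$ and a neighborhood $V$ of $u_0$ such that, for each $\xi\in\mathbb R^d$, some index $j$ satisfies $|\langle\xi,v_j(u)\rangle|\ge c|\xi|$ for all $u\in V$.

Let $\Pi_j$ be a hyperplane through $u_0$ transversal to $v_j(u_0)$. The map $(y,t)\mapsto y+tv_j(y)$, with $y\in\Pi_j\cap V$, is a $C^1$ diffeomorphism from a small box onto a neighborhood of $u_0$. Its Jacobian $\Delta_j(y,t)$ has constant sign and is a polynomial in $t$ with continuous coefficients.

Take a smooth cutoff $\chi$, equal to $1$ near $u_0$, with compact support in all these neighborhoods. For the index $j$ associated with $\xi$, the Fourier transform of $\chi\varphi$ at $\xi$ is
$$\iint e^{-\mathrm i\langle\xi,y\rangle}\,e^{-\mathrm it\langle\xi,v_j(y)\rangle}\,(\chi\varphi)(y+tv_j(y))\,|\Delta_j(y,t)|\,dt\,dy .$$
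Since $\varphi(y+tv_j(y))$ is affine in $t$, the product of the last two factors is smooth and compactly supported in $t$. Its $t$-derivatives are bounded uniformly in $y$. Repeated integration by parts in $t$ shows that the transform is $O(|\xi|^{-N})$ for every $N$. Thus $\chi\varphi$ is smooth. □

**Lemma 3.3.** If, in addition, the fields $v_1,\dots,v_d$ are of class $C^\infty$, then the graph of $\varphi$ is algebraic near $(u_0,\varphi(u_0))$.

*Proof.* We work on a small ball centered at $u_0$. Let $\mathcal V_N$ be the space of functions $P(u,\varphi(u))$, where $P$ is a polynomial of degree at most $N$. Along a ruling these functions are polynomials of degree at most $N$. They are therefore annihilated by the operators
$$L_i\psi(u)=D^{N+1}\psi(u)[v_i(u)^{N+1}].$$

Let $\partial_i$ denote differentiation along $v_i$, and put $\partial^\beta=\partial_1^{\beta_1}\cdots\partial_d^{\beta_d}$. Every differential operator with smooth coefficients is a combination, with smooth coefficients, of operators $\partial^\beta$ of no higher order. If $\beta_i>N$, then $\partial^\beta-\partial^{\beta-(N+1)e_i}L_i$ has order less than $|\beta|$. By induction on the order, every operator agrees on $\mathcal V_N$ with a combination of those $\partial^\beta$ for which $\beta\in\{0,\dots,N\}^d$.

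It follows that, for $\psi\in\mathcal V_N$, the vector of these $(N+1)^d$ functions $\partial^\beta\psi$ solves a homogeneous linear differential equation along each radius of the ball. If it vanishes at $u_0$, then $\psi=0$. Hence $\dim\mathcal V_N\le(N+1)^d$.

The function $N\mapsto\dim\mathcal V_N$ is the affine Hilbert function of the Zariski closure of the graph. For large $N$ it is a polynomial whose degree is the dimension of that closure ([5], Chap. 9). This dimension is therefore at most $d$, and so equal to $d$. □

**Theorem 3.1.** Let $1\le p\le d$ and let $h$ be of class $C^{d+2-p}$. If $(\mathrm{KT}_p)$ holds on a dense subset of $H$, then $H$ is algebraic near every point of an open dense subset of $H$.

*Proof.* The points near which $H$ is algebraic form an open set. So it suffices to find one of them in the graph of $\varphi$ over an arbitrary nonempty open set $U$.

Apply (S2) to $\{(q,v)\in\mathcal J_k\times\mathbb R^d:|v|=1,\ v\in O(q)\}$. The preimages of the manifolds $\Gamma$ under $J_k\varphi$ are finitely many locally closed sets covering $U$, so one of them has interior points. Shrinking $U$, we may assume that $J_k\varphi$ maps $U$ into one manifold $\Gamma$.

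The map $J_k\varphi$ is of class $C^1$. Thus the unit vectors of $O_k(u)$, $u\in U$, are covered by finitely many $C^1$ families
$$v(u,s)=\gamma(J_k\varphi(u),s),\qquad s\in(0,1)^{\kappa-1}, \tag{6}$$
which are analytic in $s$. Since $|v|=1$ and $\gamma(q,\cdot)$ is an immersion, they satisfy the assumptions of Lemma 3.1.

For each family, the set of $u$ such that $\varphi_{k+1}(u,v(u,s))=0$ for all $s$ is closed in $U$. Shrinking $U$ again, we may assume that each of these sets is empty or equal to $U$. Call a family *ruled* if its set is $U$ and $\kappa\ge p$. By Lemma 3.1(a), every family with $\kappa>p$ is ruled.

Choose $u_0\in U$ such that $(\mathrm{KT}_p)$ holds at $(u_0,\varphi(u_0))$. We claim that the vectors $v(u_0,s)$ of the ruled families span $\mathbb R^d$. Otherwise, take a surjective $F:\mathbb R^d\to\mathbb R^p$ whose first component vanishes on all of them. Apart from $0$, the set $F(O_{k+1}(u_0))$ consists of points $tFv(u_0,s)$ with $t>0$ and $\varphi_{k+1}(u_0,v(u_0,s))=0$. Each family contributes a null set:

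- A ruled family contributes a subset of a hyperplane.
- A family with $\kappa<p$ contributes part of a smooth image of a manifold of dimension less than $p$.
- For any other family, $\kappa=p$ and the analytic map $s\mapsto\varphi_{k+1}(u_0,v(u_0,s))$ is not identically zero. The relevant pairs $(t,s)$ form a null subset of $\mathbb R^p$, and its smooth image is null.

But $F(O_{k+1}(u_0))$ is dense by Proposition 2.2(b), so it has interior points by (S1). This contradiction proves the claim.

By Lemma 3.1(b), there are now $d$ rulings of the form (6), with fixed values of $s$, that are independent at $u_0$. By Lemma 3.2, $\varphi$ is smooth near $u_0$. Formula (6) then shows that these rulings are smooth, and Lemma 3.3 applies. □

## 4. Optimality conditions under less smooth constraints

We now show that, with slightly less smoothness, the rule can hold everywhere for a different reason. The feasible set crosses many of its tangent lines infinitely often, instead of containing segments of them.

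Let $r=1$ and $k\ge2$, and let $B\subset\mathbb R^d$ be an open ball centered at $0$. We consider the constraints $h(u,z)=z-\varphi(u)$ on $B\times\mathbb R$, with $\varphi$ in the Fréchet space
$$X_k=\bigcap_{0<\alpha<1}C^{k,\alpha}(\operatorname{cl}B).$$
Smooth functions are dense in $X_k$. Indeed, dilation and mollification give approximations that converge in $C^k$ and are bounded in every $C^{k,\alpha}$, and interpolation gives convergence in $X_k$. A property is said to hold for *typical* $\varphi$ if it holds on a residual subset of $X_k$.

We denote the Taylor remainder of order $k$ by
$$\rho_\varphi(u,w)=\varphi(u+w)-\sum_{j=0}^k\frac{\varphi_j(u,w)}{j!}.$$

**Definition 4.1.** A vector $v\in O_k(u)$ is an *oscillating direction* at $u$ if $t\mapsto\rho_\varphi(u,tv)$ takes both signs in every interval $(0,\delta)$.

**Lemma 4.1.** Oscillating directions at $u$ belong to $R(u)$. If every $u\in B$ has an oscillating direction, then the graph of $\varphi$ is algebraic near none of its points.

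*Proof.* For $v\in O_k(u)$ we have $\rho_\varphi(u,tv)=\varphi(u+tv)-\varphi(u)-tD\varphi(u)v$. The first assertion thus follows from the intermediate value theorem.

Suppose that a nonzero polynomial $P(u,z)$ vanishes on some open piece of the graph, and choose one of least degree in $z$. This degree is positive, and $\partial P/\partial z$ does not vanish on the whole piece. By the implicit function theorem, $\varphi$ is analytic near some point. Such a point has no oscillating direction. □

The next lemma says that a typical function reproduces a given periodic pattern at every point, at arbitrarily small scales.

**Lemma 4.2.** Let $\Psi$ be smooth and $\mathbb Z^d$-periodic. A typical $\varphi\in X_k$ has the following property. For every $u\in B$ there are $y\in\mathbb R^d$ and sequences $\omega_\ell\to\infty$ and $c_\ell>0$ such that
$$c_\ell\,\rho_\varphi(u,w/\omega_\ell)\to\rho_\Psi(y,w)\qquad\text{for all }w\in\mathbb R^d. \tag{7}$$

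*Proof.* Let $\mathcal G_\ell$ be the set of $\varphi$ for which there exist $\omega>\ell$ and $c>0$ such that
$$|c\,\rho_\varphi(u,w/\omega)-\rho_\Psi(\omega u,w)|<1/\ell$$
whenever $|w|\le\ell$ and both $u$ and $u+w/\omega$ lie in $\operatorname{cl}B$. By compactness, $\mathcal G_\ell$ is open.

To prove that it is dense, take a smooth $\varphi^0$ and put
$$\varphi(u)=\varphi^0(u)+\frac{\log\omega}{\omega^{k+1}}\Psi(\omega u),\qquad c=\frac{\omega^{k+1}}{\log\omega}.$$
As $\omega\to\infty$, the $C^{k,\alpha}$ norm of $\varphi-\varphi^0$ is $O(\omega^{\alpha-1}\log\omega)$, so $\varphi\to\varphi^0$ in $X_k$. Moreover,
$$c\,\rho_\varphi(u,w/\omega)-\rho_\Psi(\omega u,w)=c\,\rho_{\varphi^0}(u,w/\omega)=O(1/\log\omega),$$
uniformly in $u$ and in $|w|\le\ell$. Hence $\varphi\in\mathcal G_\ell$ for large $\omega$.

If $\varphi\in\bigcap_\ell\mathcal G_\ell$ and $u\in B$, pass to a subsequence along which $\omega_\ell u$ converges modulo $\mathbb Z^d$ to some $y$. This gives (7). □

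For $q\in\mathcal J_k$, let $O^*(q)$ be the set of $v\in O(q)$ at which $Dq_2(v),\dots,Dq_k(v)$ are linearly independent. It is a symmetric cone and, if nonempty, a manifold of dimension $\kappa=d+1-k$. We say that $q$ is *curved* if $O(q)$ contains no linear subspace of dimension $\kappa$.

**Proposition 4.1.** Let $2\le k\le d-1$.

(a) The curved tuples form an open dense subset of $\mathcal J_k$.

(b) For typical $\varphi\in X_k$, and for every $u\in B$ such that $q=J_k\varphi(u)$ is curved, the oscillating directions at $u$ contain a dense subset of $O^*(q)$.

*Proof.* (a) Openness follows from the compactness of the Grassmannian of $\kappa$-dimensional subspaces, which has dimension $\kappa(k-1)$. Vanishing on a given subspace imposes at least $(k-1)\kappa(\kappa+1)/2$ independent linear conditions on $q$. This number exceeds $\kappa(k-1)$ because $\kappa\ge2$. Density follows from (S1).

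(b) Let $\Psi_0(a,b)=\sin2\pi a+\sin2\pi b+\sin2\pi(a+b)$. For odd $l\ge3$, the form $D^l\Psi_0(a,b)[(\xi,\eta)^l]$ is a nonzero constant times
$$\xi^l\cos2\pi a+\eta^l\cos2\pi b+(\xi+\eta)^l\cos2\pi(a+b). \tag{8}$$
The three powers are linearly independent, and the three cosines never vanish together. Hence (8) is a nonzero odd form for every $(a,b)$.

Take $\varphi$ satisfying Lemma 4.2 for all the countably many functions $\Psi_0\circ L$, where $L$ is an integer $2\times d$ matrix. Fix $u$ with $q=J_k\varphi(u)$ curved, and let $V$ be a nonempty open subset of $O^*(q)$.

*Step 1. For some integer matrix $L$, the set $L(V)$ contains a nonempty open set symmetric about $0$.*

Let $T_v$ be the tangent space of $O^*(q)$ at $v$. No nonempty open part of $O^*(q)$ lies in a subspace of dimension $\kappa$, since $q$ would then vanish on that subspace. Thus the closed set $\{(v,v')\in V\times V:v'\in T_v\}$ has empty interior. We can therefore choose $v,v'\in V$ with $v'\notin T_v$ and $v\notin T_{v'}$.

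Since $v\in T_v$ and $v'\in T_{v'}$, the vector $v+v'$ lies in neither tangent space. As $\kappa\geq2$, there is a linear map $L$ with $L(v+v')=0$ that sends both $T_v$ and $T_{v'}$ onto $\mathbb R^2$. By the implicit function theorem, these properties persist when $L$ is slightly changed and $v'$ is adjusted in $V$. So $L$ can be taken rational and, after scaling, integer. Then $L(V)$ contains neighborhoods of $Lv$ and of $-Lv$.

*Step 2. For each sign there is $w\in V$ such that $\rho_\varphi(u,tw)$ has that sign for arbitrarily small $t>0$.*

Put $\Psi=\Psi_0\circ L$ and take $y$ as in (7). Let $l$ be the odd one of the numbers $k$ and $k+1$. By (8) and Step 1, the form $P(w)=D^l\Psi(y)[w^l]/l!$ takes both signs on $V$. Furthermore,
$$\rho_\Psi(y,tw)=t^lP(w)+O(t^{l+1})\quad\text{as }t\to0,\qquad\text{if }l=k+1,$$
$$\rho_\Psi(y,tw)=-t^lP(w)+O(t^{l-1})\quad\text{as }t\to\infty,\qquad\text{if }l=k.$$
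In both cases, $\rho_\Psi(y,tw)$ takes each sign for some $w\in V$ and $t>0$. Now (7) gives the assertion.

*Step 3.* For each integer $\ell\geq1$ and each sign, consider the set of $w\in O^*(q)$ such that $\rho_\varphi(u,tw)$ has that sign for some $t\in(0,1/\ell)$ with $u+tw\in B$. This set is open, and by Step 2 it is dense. By Baire's theorem, the intersection of all these sets is dense in $O^*(q)$. It consists of oscillating directions. □

For $k=d+1-p$, the cone $O^*(q)$ has dimension $p$, the least possible for a $p$-dense semialgebraic cone. We next show that it can nevertheless be $p$-dense for an open set of tuples.

**Lemma 4.3.** Let $p\ge2$ and $k=d+1-p$. If $d$ is large enough in terms of $p$, then $O^*(q)$ is $p$-dense for all $q$ in some nonempty open subset of $\mathcal J_k$.

*Proof.* Consider the following property of $q$.

**(T)** For every surjective $F:\mathbb R^d\to\mathbb R^p$ and every $b\ne0$, the system $q(v)=0$, $Fv=b$ has a solution at which its $d\times d$ Jacobian is nonsingular.

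Property (T) implies that $O^*(q)$ is $p$-dense. It is enough to test it for $F$ with orthonormal rows and $|b|=1$. Hence it is an open property, by compactness and the implicit function theorem. It is also enough to test it for all surjective $F$ and $b=e_1$. We use this second form to find one tuple satisfying (T).

Put $M=3pd$, $N=\lfloor d/p\rfloor$ and $j_0=8p^2$. Assume that $k>j_0$ and $4p^2(N-1)\ge M$. Choose $d\times p$ matrices $A_1,\dots,A_M$ of rank $p$, with images $E_i$, such that:

(i) any $N$ of the subspaces $E_i$ form a direct sum;

(ii) for every surjective $F$, we have $\det FA_i=0$ for at most $pd$ indices $i$.

Generic matrices satisfy (i). They also satisfy (ii), by (S1). Indeed, for fixed $F$, the vanishing of $pd+1$ of these determinants defines a set of codimension at least $pd+1$, while $F$ depends on only $pd$ parameters.

Let $\Lambda$ be the linear space of tuples $q$ vanishing on every $E_i$. Write $\Lambda=\Lambda'\times\Lambda''$, separating the degrees $j\le j_0$ from the degrees $j>j_0$. The codimension of $\Lambda'$ in $\mathcal J_{j_0}$ is at most $M\binom{p+j_0}{p}$.

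Fix a surjective $F$ and put $K=\operatorname{Ker}F$, so that $\dim K=k-1$. The set $I$ of indices with $\mathbb R^d=E_i\oplus K$ has at least $2pd$ elements. For $i\in I$, let $v_i\in E_i$ solve $Fv_i=e_1$. Say that $q\in\Lambda$ *fails for* $F$ if, for every $i\in I$, the functionals $Dq_j(v_i)|_K$, $2\le j\le k$, are dependent. We claim that these tuples form a set of codimension greater than $pd$ in $\Lambda$. There are two cases.

*First case: the functionals with $j\le j_0$ are already dependent for some $N$ indices in $I$.*

Fix such a set of $N$ indices. The corresponding $v_i$ are independent by (i). Choose a subspace $K_0\subset K$ that meets their span only at $0$, with $\dim K_0\ge d-p-N\ge d/2-p$.

The linear map that sends a tuple in $\mathcal J_{j_0}$ to the restrictions $Dq_j(v_i)|_{K_0}$ is surjective. To see this, use the forms $\xi_i^{j-1}\eta$, where the linear forms $\xi_i$ are dual to the $v_i$, and the linear form $\eta$ vanishes at every $v_i$ and is arbitrary on $K_0$.

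Dependence at one index is a condition of codimension $\dim K_0-j_0+2$. Hence the tuples of this case have codimension at least
$$N\Big(\frac d2-p-j_0\Big)-M\binom{p+j_0}{p}$$
in $\Lambda$. The first term is quadratic in $d$ and the second is linear, so the difference exceeds $pd$ for large $d$.

*Second case: the functionals with $j\le j_0$ are dependent for fewer than $N$ indices in $I$.*

Fix the component of $q$ in $\Lambda'$. These functionals are then independent for more than $pd$ indices.

We show that the linear map sending an element of $\Lambda''$ to all the functionals $Dq_j(v_i)|_K$, with $j>j_0$ and $i\in I$, is surjective. Given $i$, divide the other $M-1$ subspaces into $4p^2$ groups of at most $N-1$ members. By (i), for each group there is a linear form $\zeta_a$ that vanishes on its members and equals $1$ at $v_i$. Extend a given functional $\eta$ on $K$ by zero on $E_i$. The form
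$$\eta\,\zeta_1^{\,j-1-j_0}\prod_{a=1}^{4p^2}\zeta_a^2$$
has degree $j$ and vanishes on all the subspaces. Its derivative is $\eta$ at $v_i$ and zero at the other points. This proves surjectivity.

At each of the more than $pd$ indices above, the determinant of the $k-1$ functionals is a nonzero polynomial in those with $j>j_0$. Different indices involve disjoint sets of variables. The failing tuples of this case therefore also have codimension greater than $pd$.

This proves the claim. By (S1), the semialgebraic set of pairs $(F,q)$ such that $q$ fails for $F$ has dimension less than $\dim\Lambda$. Hence some $q\in\Lambda$ fails for no $F$, and it satisfies (T). □

When $p=1$ and $k=d$, the set $O^*(q)$ consists of isolated lines and Proposition 4.1 does not apply. Instead we use more lines than are needed to span $\mathbb R^d$, and arrange that enough of them oscillate at each point.

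**Proposition 4.2.** For all sufficiently large $d$ there is a nonempty open set $\mathcal O\subset\mathcal J_d$, independent of $B$, with the following property. For typical $\varphi\in X_d$, and for every $u\in B$ with $J_d\varphi(u)\in\mathcal O$, the oscillating directions at $u$ include the vectors of a basis of $\mathbb R^d$ and their opposites.

*Proof.* Let $\mathcal A$ be the union of the sets
$$\mathcal A_i=\{e_i\pm2e_{i+1},\ 2e_i\pm e_{i+1}\},\qquad i=1,\dots,d-1.$$
Each $v\in\mathcal A$ has $|v|^2=5$. For the other $v'\in\mathcal A$ we have $|\langle v,v'\rangle|\le4$, and at most $11$ of these products are nonzero.

*Step 1. For $d\ge6$ there is $q^0\in\mathcal J_d$ with $\mathcal A\subset O^*(q^0)$.*

Fix $i$, and denote the coordinates by $\xi_l$. Assign the degrees $j=2,\dots,d-1$ bijectively to the indices $l\notin\{i,i+1\}$. Put $q_j=\xi_i^{j-1}\xi_l$ if $l>i+1$, and $q_j=\xi_{i+1}^{j-1}\xi_l$ if $l<i$. Finally, put
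$$q_d=\xi_i^{d-5}\xi_{i+1}(4\xi_i^2-\xi_{i+1}^2)(\xi_i^2-4\xi_{i+1}^2).$$
This tuple vanishes on $\mathcal A$ and has independent derivatives at each point of $\mathcal A_i$. Independence at a given point is a Zariski open condition on the linear space of tuples vanishing on $\mathcal A$. Hence a generic element $q^0$ of this space works for all $i$.

*Step 2. Choice of the directions.*

For $v\in\mathcal A$ and $y\in\mathbb R^d$, put $a_v(y)=\langle v,y\rangle+\sqrt2$. Any three vectors of $\mathcal A_i$ satisfy a nontrivial integer relation $\sum n_vv=0$. Here $\sum n_v\ne0$, because three points of a circle are not collinear. Thus $\sum n_va_v(y)=\sqrt2\sum n_v$ is a constant that is not an integer.

Consequently there is $\delta\in(0,1/2)$, independent of $d$, such that at most two of the numbers $a_v(y)$, $v\in\mathcal A_i$, are at distance less than $\delta$ from $\mathbb Z$. Call $v$ *good at* $y$ if $\operatorname{dist}(a_v(y),\mathbb Z)\ge\delta$. Any two vectors of $\mathcal A_i$ span the same plane as $e_i$ and $e_{i+1}$. Therefore, for every $y$, the good vectors span $\mathbb R^d$.

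*Step 3. The periodic pattern.*

Distinct exponentials are linearly independent on any interval. So there is a smooth $\sigma_0$, supported in $(-\delta,\delta)$, whose transform $\hat\sigma_0(\beta)=\int e^{-\beta s}\sigma_0(s)\,ds$ satisfies
$$\hat\sigma_0(0)=0,\qquad\hat\sigma_0(\pm1)=1,\qquad\hat\sigma_0(\pm2)=-1 .$$
Let $\sigma$ be its $1$-periodic extension, which does not depend on $d$. Since $\sigma$ has mean zero, there is a smooth $1$-periodic $\psi$ with $\psi^{(d+1)}=\sigma$. The Taylor remainder of order $d$ of $\psi$ at $a$, with increment $s$, is
$$\frac{s^{d+1}}{(d+1)!}\,A_d(a,s),\qquad A_d(a,s)=(d+1)\int_0^1(1-\tau)^d\sigma(a+s\tau)\,d\tau .$$
Note that $|A_d|\le\|\sigma\|_\infty$.

Let $\beta\in\{\pm1,\pm2\}$. The kernels $(1-\tau/(d+1))_+^d$ converge to $e^{-\tau}$ in $L^1(0,\infty)$. Hence, as $d\to\infty$ and uniformly in $a$,
$$A_d\Big(a,\frac{d+1}\beta\Big)\to\int_0^\infty e^{-\tau}\sigma(a+\tau/\beta)\,d\tau .$$
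If $\operatorname{dist}(a,\mathbb Z)\ge\delta$, the limit equals
$$\hat\sigma_0(\beta)\,|\beta|\sum_{j\in\mathbb Z,\ \beta(j-a)>0}e^{-\beta(j-a)} . \tag{9}$$
The factor multiplying $\hat\sigma_0(\beta)$ is at least $|\beta|e^{-|\beta|}>1/4$.

Put $\Psi(y)=\sum_{v\in\mathcal A}\psi(a_v(y))$, which is $\mathbb Z^d$-periodic. For $v\in\mathcal A$,
$$\rho_\Psi(y,tv)=\frac{(5t)^{d+1}}{(d+1)!}\big(A_d(a_v(y),5t)+E\big),\qquad|E|\le11\,(4/5)^{d+1}\|\sigma\|_\infty . \tag{10}$$
Let $t_\beta=(d+1)/(5\beta)$. By (9), for all large $d$ the following holds whenever $v$ is good at $y$. The bracket in (10) is greater than $1/8$ at $t=t_{\pm1}$ and less than $-1/8$ at $t=t_{\pm2}$. Thus $\rho_\Psi(y,tv)$ has opposite signs at $t_1$ and $t_2$, and also at $t_{-1}$ and $t_{-2}$.

*Step 4. Conclusion.*

Fix such a $d$. By uniform continuity, there is $\varepsilon>0$ such that these signs persist, uniformly in $y$, when a good vector $v$ is replaced by any $\tilde v$ with $|\tilde v-v|<\varepsilon$. We take $\varepsilon$ so small that bases contained in $\mathcal A$ remain bases after such replacements. By Step 1 and the implicit function theorem, $q^0$ has an open neighborhood $\mathcal O$ such that, for $q\in\mathcal O$, the cone $O(q)$ contains such a $\tilde v$ for each $v\in\mathcal A$.

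Let $\varphi$ satisfy Lemma 4.2 for $\Psi$, let $J_d\varphi(u)\in\mathcal O$, and take $y$ as in (7). If $v$ is good at $y$, then (7) shows that $\rho_\varphi(u,t\tilde v)$ takes both signs for arbitrarily small positive $t$, and likewise for negative $t$. So $\tilde v$ and $-\tilde v$ are oscillating directions. By Step 2, these vectors include a basis. □

We can now prove the main result of this section.

**Theorem 4.1.** For every $p\ge1$ there is $d_0(p)$ with the following property. If $d\ge d_0(p)$ and $k=d+1-p$, then there are a ball $B$ and a nonempty open set $\mathcal U\subset X_k$ such that, for typical $\varphi\in\mathcal U$, the constraint $z-\varphi(u)=0$ satisfies:

(a) $(\mathrm{KT}_p)$ holds at every feasible point;

(b) the feasible set is algebraic near none of its points.

*Proof.* If $p=1$, take $\mathcal O$ from Proposition 4.2. If $p\ge2$, let $\mathcal O$ consist of the curved tuples in the open set of Lemma 4.3. It is open and nonempty by Proposition 4.1(a).

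Choose $q\in\mathcal O$ and put $\varphi^0=\sum_jq_j/j!$, so that $J_k\varphi^0(0)=q$. For a small ball $B$, the open set
$$\mathcal U=\{\varphi\in X_k:J_k\varphi(\operatorname{cl}B)\subset\mathcal O\}$$
contains $\varphi^0$. For typical $\varphi\in\mathcal U$, the oscillating directions form a $p$-dense cone at every $u\in B$, by Proposition 4.2 or Proposition 4.1(b). Lemma 4.1 and Proposition 2.2(a) now give both assertions. □

**Corollary 4.1.** Let $d\ge d_0(p)$ and $r\ge1$. Then $d+2-p$ is the least integer $l\ge1$ with the following property: whenever $h$ is of class $C^l$ and $(\mathrm{KT}_p)$ holds at every point of $H\neq\emptyset$, the set $H$ is algebraic near some point.

*Proof.* The value $l=d+2-p$ has this property by Theorem 3.1. To exclude smaller values, take $\varphi$ from Theorem 4.1 and consider the graph of $(\varphi,0,\dots,0)$ in $\mathbb R^{d+r}$. It has the same radial cones as the graph of $\varphi$, and it is nowhere algebraic. □

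By Proposition 2.1, Theorem 4.1 also gives positive multipliers. For its constraints $h$, consider any problem (1) with admissible data and at most $p$ objectives and active inequalities in total. Every local Pareto minimum satisfying the Cottle qualification then satisfies (2) with $\lambda>0$. This is the conclusion of Proposition 4.2 in [7], obtained without Hadamard differentiability or quasiconvexity.

The same method gives results that do not require $d$ to be large.

**Theorem 4.2.** Let $d\ge3$.

(a) The conclusions of Theorem 4.1 hold for $p=1$ with $k=d-1$.

(b) For every ball $B$, a typical $\varphi\in X_2$ has the following property. At each $u\in B$ where $D^2\varphi(u)$ is nonsingular, and for each $p\le d$, the rule $(\mathrm{KT}_p)$ holds at $(u,\varphi(u))$ if and only if $D^2\varphi(u)$ has at least $p$ positive and at least $p$ negative eigenvalues.

*Proof.* (a) Fix $i$. The forms $\xi_i^{j-1}\xi_l$, $2\le j\le d-1$, taken with distinct indices $l\ne i$, vanish at $e_1,\dots,e_d$ and have independent derivatives at $e_i$. Hence a generic tuple $q$ vanishing at $e_1,\dots,e_d$ has all these vectors in $O^*(q)$.

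For all nearby tuples, the symmetric cone $O^*(q)$ spans $\mathbb R^d$ and so is $1$-dense. Let $\mathcal O$ be the set of curved tuples in such an open neighborhood, and repeat the proof of Theorem 4.1 using Proposition 4.1.

(b) Necessity follows from Proposition 2.2(b) and Lemma 2.1(b). For sufficiency, let $q=J_2\varphi(u)$. Since $q$ is nonsingular and $d\ge3$, its zero set contains no hyperplane, so $q$ is curved. Moreover, $O^*(q)=O(q)\setminus\{0\}$, which is $p$-dense by Lemma 2.1(b). Now apply Proposition 4.1(b), Lemma 4.1 and Proposition 2.2(a). □

**Remark 4.1.** Some lower bound on $d$ is needed in Theorem 4.1, since by Remark 2.1 its conclusion is false when $p<d<2p$. We have not determined the least $d_0(p)$, nor what happens in the class $C^{d+1-p,1}$. For $p=1$ and every $d\ge3$, Theorems 3.1 and 4.2(a) show that the least integer $l$ with the property in Corollary 4.1 is $d$ or $d+1$.

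**Example 4.1.** Let $d=3$ and $\varphi^0(u)=u_1u_2+e^{u_3}$. Every cone $O_3(u)$ lies in the plane $v_3=0$. By Proposition 2.2(b), each point of the graph is therefore a local minimum of some admissible scalar objective that has no Lagrange multiplier.

On the other hand, the Hessian of $\varphi^0$ has two positive eigenvalues and one negative eigenvalue at every point. On a given ball, the same is true of every $\varphi$ close to $\varphi^0$ in $X_2$. By Theorem 4.2(b), for a typical such $\varphi$, every admissible scalar objective has a Lagrange multiplier at each of its local minima on the graph.
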